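# The Limits of Conditioning: Up to Constants and Relabeling, No Auxiliary Variable Beats the Super Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual information bounds on the generalization gap can be sharpened by conditioning on an auxiliary random variable. This paper studies how far that technique can go, for losses in $[0,1]$, an atomless data distribution, and learners that ignore the order of their examples. Let $Z$ be any random variable generated from the training set $S$, and suppose that $\sqrt{I(S;W|Z)/m}$ bounds the expected gap of every such learner. It is shown that for every learner, under almost all fine random relabelings of the data space, this bound is at least $1/18$ of the super sample bound of Steinke and Zakynthinou. The relabeling cannot be omitted in general. It has no effect on the usual constructions, such as leave-$k$-out, so for these the comparison holds learner by learner. Analogous results compare all concave bounds in $I(S;W|Z)$, in expectation and in probability, with the leading terms of the pointwise super sample bounds. Bounds which use $Z$ to process the model are not covered, and an example shows that they behave differently.

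## 1 Introduction

The generalization gap of a learning algorithm is controlled by the mutual information between its training set $S$ and its output $W$ [17, 20]. This quantity is often infinite, and a common remedy is to treat some further random variable as given. Negrea et al. [14] condition on a part of the training set. Steinke and Zakynthinou [18] condition on a super sample, in which every training example is hidden next to a fresh one. Later works hide each example among several [5], or pool the training set with one fresh example [6, 15] or with several [13].

Hafez-Kolahi et al. [4] identified *conditioning* as a general technique. In their framework any random variable $Z$ may be taken as given, and any concave bound that holds given $Z$ yields a bound in terms of $I(S;W|Z)$. This raises the question of which $Z$ is best. It matters in particular because the super sample bound fails in stochastic convex optimization [1], and one may hope to repair it with a better auxiliary variable. The comparisons known to us, such as those of [5, 13], are between particular constructions.

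This paper compares the super sample with all auxiliary variables at once. No independence structure is imposed on $Z$, and it does not matter how the bound was proved. We assume only that the bound depends on the learner through $I(S;W|Z)$ and is valid for all order-invariant learners and all losses in $[0,1]$. The conclusion, for atomless data, is that a square-root bound can gain more than a constant factor over the super sample only by relying on the names of the data points. A random renaming removes the gain (Theorem 2). The proof attaches to each $Z$ a *resampling profile*, which measures how much of the training set $Z$ leaves undetermined. The profile limits the bounds that $Z$ can support, and it also gives a lower bound on the information that remains.

The results have a PAC-Bayesian reading as well. For any prior $Q_Z$ built from side information $Z$, the expected divergence of the posterior from $Q_Z$ is at least $I(S;W|Z)$. Our lower bounds on information therefore apply to such data-dependent priors. All proofs are given in the appendices.

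## 2 Notation and Preliminaries

All spaces are standard Borel and logarithms are natural. The data distribution $\mu$ is uniform on $[0,1)$; every atomless distribution is isomorphic to it. A *learner* is a Markov kernel $A$ which draws $W$ from $S\sim\mu^{\otimes n}$ and is invariant under reordering of $S$. Any algorithm becomes order-invariant if its input is shuffled first, and this does not change the distribution of its gap.

For a loss $\ell$ with values in $[0,1]$, let $R$ and $R'$ be the average losses of $W$ on $S$ and on an independent copy $S'$. Define
$$\mathrm{gen}(W)=\int\ell(W,x)\,dx-R,\qquad \mathrm{gen}(A)=\mathbb E[\mathrm{gen}(W)].$$

For $B\subseteq[n]$, let $(s,s')^B$ be the pair of samples obtained by exchanging $s_j$ and $s'_j$ for all $j\in B$. Let $\bar A(\cdot|s,s')$ be the output distribution when $A$ is run on the first sample of $(s,s')^B$, with $B$ uniformly random. The *information density* of the super sample is
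$$\imath(w,s,s')=\log\frac{dA(\cdot|s)}{d\bar A(\cdot|s,s')}(w).$$
We fix a Borel version for which
$$2^{-n}\sum_{B\subseteq[n]}e^{\imath(w,(s,s')^B)}=1\tag{1}$$
holds everywhere, by setting $\imath=0$ on the exchange-invariant null set where (1) fails. Writing $\imath=\imath(W,S,S')$, we have
$$\imath\le n\log2,\qquad \mathbb E[e^{-\imath}]\le1.\tag{2}$$
The mean $\mathrm{CMI}=\mathbb E[\imath]$ is the conditional mutual information of [18], written $I(U;W|S^{(1)},S^{(2)})$ in [4]. The following bounds are our benchmarks.

**Lemma 1** ([18, 8]). *Every learner satisfies*

*(a)* $\mathrm{gen}(A)\le\sqrt{2\,\mathrm{CMI}/n}$,

*(b)* $\mathrm{gen}(A)\le2\,\mathbb E\big[\sqrt{\imath/n}\;\mathbb 1\{\imath\ge1\}\big]+3/\sqrt n$,

*(c)* $\Pr\{\mathrm{gen}(W)\ge14\epsilon\}\le\Pr\{\imath\ge80n\epsilon^2\}+2e^{-2n\epsilon^2}$ *for all $\epsilon>0$.*

## 3 Optimality of the Super Sample

A *conditioning* is an arbitrary Markov kernel which draws $Z$ from $S$. The variables $Z$ and $W$ are independent given $S$. A bound is *valid* for the conditioning if it holds for all learners and all losses with values in $[0,1]$.

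### 3.1 Relabeling

A conditioning can be tailored to one learner. Let $n\ge2$ and $Z=\sum_jS_j \bmod 1$. Given $Z$, each half of $S$ is still an i.i.d. sample. The gap of a fixed hypothesis is thus a sum of two centered subgaussian terms, and it is $(2n)^{-1/2}$-subgaussian. The usual argument [20, 4] shows that $\mathrm{gen}(A)\le\sqrt{I(S;W|Z)/n}$ is valid. For the learner $W=\sum_jS_j\bmod1$ this bound is zero, whereas $\mathrm{CMI}=n\log2$.

This gain depends on how the data points are named. A *relabeling* is a measure-preserving Borel bijection $\phi$ of $[0,1)$. The relabeled learner runs $A$ on $\phi S=(\phi(S_j))_j$, and its loss is $\ell(w,\phi(x))$. It solves the same learning problem, and the distributions of $\mathrm{gen}(W)$ and $\imath$ are unchanged. Let $I_\phi$ be its value of $I(S;W|Z)$.

To obtain a random relabeling $\phi_M$, cut $[0,1)$ into $M$ equal cells, rotate each cell by an independent uniform amount, and permute the cells uniformly at random. Define the *typical information*
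$$I^*=\sup\Big\{t:\ \lim_{M\to\infty}\Pr\{I_{\phi_M}\ge t\}=1\Big\}.$$
A conditioning is *label-free* if, for every learner, $I_\phi$ does not depend on $\phi$. In that case $I^*=I(S;W|Z)$.

### 3.2 The Main Result

Nonnegative concave functions on $\mathbb R_+$ are nondecreasing, and we extend them to $\infty$ by their supremum.

**Theorem 2.** *Consider any conditioning and any order-invariant learner.*

*(a) If $\mathrm{gen}(A)\le\sqrt{I(S;W|Z)/m}$ is valid for some $m>0$, then*
$$\sqrt{\frac{I^*}{m}}\ \ge\ \sqrt{\frac{\mathrm{CMI}}{160\,n}}\ \ge\ \frac1{18}\sqrt{\frac{2\,\mathrm{CMI}}n}.$$

*(b) If $\mathrm{gen}(A)\le b(I(S;W|Z))$ is valid for a concave $b:\mathbb R_+\to\mathbb R_+$, then*
$$b(I^*)\ge\frac1{36}\,\mathbb E\big[\sqrt{\imath/n}\;\mathbb 1\{\imath\ge1\}\big].$$

*(c) Let $n^{-1/2}\le\epsilon\le1/4$. If $\Pr\{\mathrm{gen}(W)\ge\epsilon\}\le\delta(I(S;W|Z))$ is valid for a concave $\delta:\mathbb R_+\to\mathbb R_+$, then*
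$$\delta(I^*)\ge\frac1{16}\Pr\{\imath\ge80n\epsilon^2\}.$$

Each part corresponds to the same part of Lemma 1. Parts (b) and (c) treat the two kinds of bound in $I(S;W|Z)$ produced by the conditioning lemma of [4, Lemma 3]. Whatever such a bound certifies for a typically labeled learner, the super sample certifies too, up to constant factors and the additive terms of Lemma 1.

### 3.3 Scope of the Result

Processing the model without using $Z$ gives another learner, so it is covered. Part (a) also extends to bounds in $I(S_{[N]};W|Z)$, where $S_{[N]}$ consists of the first $N$ examples and $Z$ is generated from them. The benchmark is then the super sample bound on $N$ pairs [16] (see Appendix B).

Processing the model with the help of $Z$ can reverse the comparison. Let $W$ be the unordered training set, let $c$ be an injective Borel code with values in $(0,1]$, and put
$$\ell(w,x)=c(w)\,\mathbb 1\{x<1/n,\ x\notin w\}.$$
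Replace $W$ by its vector of losses on the examples in $Z$. In the leave-one-out setting this vector takes at most $n+1$ values given $Z$ and vanishes with probability $1-1/n$. It therefore carries $O(\log n/n)$ nats. On the super sample it reveals $S$ with probability at least $1-1/e$, and carries $\Omega(n)$ nats.

We make no claim about bounds whose subgaussian constant depends on the learner [19], or about bounds which apply $b$ before averaging over $Z$.

## 4 The Resampling Profile

Let $\bar S$ be a conditionally independent copy of $S$ given $Z$. Let $D$ be the number of points of $S$ which do not occur in $\bar S$. The *resampling profile* of the conditioning is
$$\Psi(\theta)=-\mathbb E\log\mathbb E\big[e^{-\theta D}\,\big|\,S,Z\big],\qquad\theta\ge0.$$
It is nondecreasing, lies in $[0,n\theta]$, and does not involve any learner. Theorem 2 follows from two facts about $\Psi$. The first is that a small profile lets a learner overfit with little conditional information.

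**Lemma 3.** *For $0<\gamma\le1/2$ there is a sequence of learners and losses along which $I(S;W|Z)\le\Psi(5\gamma^2)$ for every conditioning, while*
$$\liminf\mathrm{gen}(A)\ge\gamma,\qquad\liminf\Pr\{\mathrm{gen}(W)\ge\gamma/2\}\ge1-e^{-n\gamma^2/2}.$$

The second is that a large profile preserves the information seen by the super sample.

**Theorem 4.** *For every conditioning and every order-invariant learner,*
$$I^*\ge\frac{\Psi(1)}{32\,n}\,\mathrm{CMI}\qquad\text{and}\qquad I^*\ge\frac18\,\mathbb E\Big[\Psi\Big(\frac{\imath}{4n}\Big)\mathbb 1\{\imath\ge1\}\Big].\tag{3}$$

The idea is that, after a random relabeling, $\bar S$ looks like $S$ with $D$ randomly chosen points redrawn. We then need a test which recognizes $S$ from $W$ and loses value when points are redrawn. Ordinary hypercontractivity would provide one, but it fails on an atomless space. We use the notion of a global function, due to Keevash et al. [10].

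Call a Borel function $h:[0,1)^n\to\mathbb R_+$ *global* if
$$\int h(x_J,x_{J^c})\,dx_{J^c}\le49^{|J|}\qquad\text{for every }J\subseteq[n]\text{ and every }x_J.$$
Let $T_d$ be the operator which integrates out a set of $d$ coordinates, averaged over all such sets.

**Lemma 5.** *If $h$ is global and $0\le d\le n$, then $(T_d\sqrt h\,)^{2/(1-d/(4n))}$ is global.*

*Remark:* The first step of the proof is a version of the sharp inequality of Keller et al. [11], and it follows their tensorization argument. Here we also need to redraw as few as one coordinate, and to obtain a function which is again global with the same constant.

## 5 Some Applications

### 5.1 A Unified View on Known Conditionings

Each conditioning in Table 1 places training points and fresh points in an array without looking at their values. Applying $\phi$ to all the points preserves the joint distribution of $(S,Z)$, so these conditionings are label-free.

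Table 1: Profiles of Some Label-Free Conditionings.

| Given variable $Z$ | Distribution of $D$ | Order of $\Psi(1)$ | Source |
|---|---|---|---|
| Nothing | $n$ | $n$ | [20] |
| All but $k$ training points | $k$ | $k$ | [14] |
| Super sample with $k\ge2$ columns | Binomial$(n,1-1/k)$ | $n$ | [18, 5] |
| Training set pooled with $k$ fresh points | Hypergeometric, mean $\frac{nk}{n+k}$ | $\min(n,k)$ | [6, 15, 13] |

For label-free conditionings, $\Psi(1)$ acts as an effective sample size.

**Corollary 6.** *For a label-free conditioning with $\Psi(1)>0$, every order-invariant learner satisfies*
$$\mathrm{gen}(A)\le\sqrt{\frac{2\,\mathrm{CMI}}n}\le8\sqrt{\frac{I(S;W|Z)}{\Psi(1)}}.$$
*The constant $8$ in this bound on $\mathrm{gen}(A)$ cannot be lowered below $1/\sqrt5$. For the last row of Table 1,*
$$\mathrm{CMI}\le51\,\frac{n+k}{k}\,I(S;W|Z).$$

Thus every such conditioning yields a generalization bound, with no independence conditions to verify, and this bound is already implied by that of the super sample.

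### 5.2 Stochastic Convex Optimization

Let hypotheses and examples lie in the Euclidean unit ball, with loss $-\langle w,x\rangle$, which can be rescaled to $[0,1]$. Suppose that for every $\beta>0$ and every distribution, an algorithm has excess risk at most $\epsilon$ with probability $1-\beta$ once $n\ge N(\epsilon,\beta)$. Attias et al. [1, Theorem 4.1] give universal constants $\epsilon_0,c,C>0$ with the following property. If $\beta\le\epsilon\le\epsilon_0$, $n\ge N(\epsilon,\beta)$, and the dimension is at least $Cn^4\log n$, then $\mathrm{CMI}\ge c/\epsilon^2$ under some distribution.

**Corollary 7.** *Consider an order-invariant algorithm under these assumptions, and any conditioning on $[0,1)^n$ for which $\sqrt{I(S;W|Z)/m}$ is a valid bound. There is a Borel map $g$ from $[0,1)$ to the ball such that, when the algorithm is run on $(g(S_j))_j$,*
$$\sqrt{I(S;W|Z)/m}\ge\frac{c'}{\epsilon\sqrt n},$$
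*where $c'>0$ is universal.*

Hence a square-root bound whose conditioning is chosen before $g$ needs $n=\Omega(\epsilon^{-4})$ examples to certify a gap of $\epsilon$.

## 6 Conclusion

In this paper the choice of the conditioning variable was studied for bounds that depend only on $I(S;W|Z)$. For bounded losses and order-invariant learners, the super sample was shown to be optimal up to constants and relabeling, in the sense of Theorem 2. Larger gains must use something more, such as the structure of the data space, processing, or the variance of the loss. It remains open whether a similar result holds when the concave function is applied before averaging over $Z$.

## Broader Impact

This work is theoretical. It may help researchers decide where to look for sharper generalization bounds. Its lower bounds concern a proof technique and do not imply that any particular algorithm overfits.

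# Appendices

## A Proof of Lemma 1

Part (a) is proved in [18]. The other parts use the change of measure of [8].

Let $Q$ be the distribution in which $W$ is drawn from $\bar A(\cdot|S,S')$. Then $\mathbb E[Fe^{-\imath}]\le\mathbb E_Q[F]$ for every $F\ge0$. Since $Q$ is invariant under exchanges, $G=R'-R$ is under $Q$ a mixture of Rademacher sums with coefficients at most $1/n$ in absolute value. It is therefore centered and $n^{-1/2}$-subgaussian.

(b) Subgaussianity gives $\mathbb E_Q[e^{nG^2/4}]\le\sqrt2$. So $V=nG^2/4-\imath$ satisfies $\mathbb E[e^V]\le\sqrt2$, and $\mathbb E[V_+]\le\sqrt2/e<1$. Now
$$|G|\le\frac2{\sqrt n}\Big(\sqrt{\imath}\;\mathbb 1\{\imath\ge1\}+\sqrt{1+V_+}\Big).$$
Taking expectations proves the claim, because $\mathbb E[G]=\mathrm{gen}(A)$ and $2\sqrt2<3$.

(c) We have
$$\Pr\{G\ge13\epsilon,\ \imath<80n\epsilon^2\}\le e^{80n\epsilon^2}e^{-169n\epsilon^2/2}\le e^{-2n\epsilon^2}.$$
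Hoeffding's inequality on $S'$ gives $\Pr\{\mathrm{gen}(W)-G\ge\epsilon\}\le e^{-2n\epsilon^2}$. A union bound completes the proof. $\square$

## B Proof of Theorem 2

We use Lemma 3 and Theorem 4, which are proved below. If $b$ is a valid nondecreasing bound, applying it along the sequence of Lemma 3 gives
$$b(\Psi(\theta))\ge\sqrt{\theta/5}\qquad\text{for }0<\theta\le1.\tag{B.1}$$

(a) By (B.1), $\Psi(1)\ge m/5$. The first inequality of (3) then gives $I^*/m\ge\mathrm{CMI}/(160n)$. Finally, $\sqrt{320}<18$.

(b) Let $V=\Psi(\imath/(4n))\,\mathbb 1\{\imath\ge1\}$. By (3), concavity and $b(0)\ge0$,
$$b(I^*)\ge b\big(\tfrac18\mathbb E[V]\big)\ge\tfrac18\,\mathbb E[b(V)].$$
By (2) we have $\imath/(4n)<1$, so (B.1) gives $b(V)\ge\sqrt{\imath/(20n)}$ whenever $\imath\ge1$. It remains to note that $8\sqrt{20}<36$.

(c) Lemma 3 with $\gamma=2\epsilon$ gives $\delta(\Psi(20\epsilon^2))\ge1-e^{-2}>1/2$. Let $P=\Pr\{\imath\ge80n\epsilon^2\}$. Since $80n\epsilon^2\ge1$, (3) gives $I^*\ge\frac P8\Psi(20\epsilon^2)$. By concavity,
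$$\delta(I^*)\ge\tfrac P8\,\delta(\Psi(20\epsilon^2))\ge P/16.\qquad\square$$

*Remark:* For the extension in Section 3.3, define $\Psi$ from $S_{[N]}$. Apply Theorem 4 to the kernel from $S_{[N]}$ to $W$, which is an order-invariant learner on $N$ examples. Forming this kernel commutes with relabeling. The unused examples are independent of $(S_{[N]},Z)$, so conditioning on them can only increase $I(S_{[N]};W|Z)$. The proof of Lemma 3 applies with those examples held fixed, and (B.1) follows as before.

## C Proof of Lemma 3

The learners are a form of randomized response. Cut $[0,1)$ into $M$ equal cells. The output $W\in\{0,1\}^M$ has independent bits given $S$. The bit of a cell has mean $(1-\gamma)/2$ if the cell contains a training point, and mean $(1+\gamma)/2$ otherwise. The loss $\ell(w,x)$ is the bit of the cell containing $x$. Then $\mathrm{gen}(A)\ge\gamma(1-n/M)$.

As $M\to\infty$, the population loss converges in probability to $(1+\gamma)/2$. The training points lie in distinct cells with probability tending to one. In that case $R$ is an average of $n$ independent bits of mean $(1-\gamma)/2$, and Hoeffding's inequality gives the claim about the tail.

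Almost surely, each of $S$ and $\bar S$ has $n$ distinct points. So at most $2D$ cells are occupied by exactly one of them, and
$$\mathrm{KL}\big(A(\cdot|S)\,\|\,A(\cdot|\bar S)\big)\le2D\gamma\log\frac{1+\gamma}{1-\gamma}\le5\gamma^2D.$$
We now use an inequality of Haussler and Opper [7]: for any mixture of distributions $P_t$,
$$\mathrm{KL}\Big(P\,\Big\|\int P_t\,d\tau(t)\Big)\le-\log\int e^{-\mathrm{KL}(P\|P_t)}\,d\tau(t).$$
This is Jensen's inequality for the convex functional $f\mapsto\log\int e^f d\tau$. Apply it with $P=A(\cdot|S)$ and with $\tau$ the distribution of $\bar S$ given $Z$. Taking expectations gives $I(S;W|Z)\le\Psi(5\gamma^2)$. $\square$

## D Proof of Theorem 4

Write $p_d=\Pr\{D=d\,|\,S,Z\}$. For a function of $(w,x)$, the operator $T_d$ acts on $x$.

### D.1 The Effect of Relabeling

**Lemma D.1.** *Let $u(w,x)$ be a Borel function which is symmetric in the coordinates of $x$ and bounded between two positive constants. Let $X\sim\mu^{\otimes n}$ and $W\sim A(\cdot|X)$, with $(W,X)$ independent of $(p_d)$. Then*
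$$I^*\ge\mathbb E\log\frac{u(W,X)}{\sum_dp_d\,T_du(W,X)}.\tag{D.1}$$

*Proof.* Draw $(S,Z,\bar S)$, the relabeling $\phi=\phi_M$, and a uniform permutation $\pi$ of $[n]$, independently. Put $X_j=\phi(S_{\pi(j)})$ and draw $W\sim A(\cdot|X)$. By order invariance, this is a run of the relabeled learner.

Let $B=\{j:S_{\pi(j)}\notin\bar S\}$, so that $|B|=D$. Obtain $\bar X$ from $X$ by replacing the coordinates in $B$ with the images under $\phi$ of the $D$ points of $\bar S\setminus S$, taken in the order of their indices. Then $\bar X$ is a reordering of $\phi\bar S$. Define
$$\alpha=\sum_dp_d\,T_du(W,X),\qquad\xi=\log\frac{u(W,X)}{\alpha}+1-\frac{u(W,\bar X)}\alpha .$$

Fix $\phi$. The Donsker–Varadhan inequality, applied to the distributions of $S$ given $(W,Z)$ and given $Z$, yields
$$I_\phi\ge\mathbb E\log u(W,\phi S)-\mathbb E\log\mathbb E\big[u(W,\phi\bar S)\,\big|\,W,Z\big].$$
The inner expectation does not change if $S$ and $\pi$ are given as well, and $\alpha$ is a function of $(S,Z,\pi,W)$. Using $\log y\le\log\alpha+y/\alpha-1$ and the symmetry of $u$, we obtain
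$$I_\phi\ge\Lambda(\phi):=\mathbb E[\xi\,|\,\phi].$$

Now let $M\to\infty$. If $k$ points lie in distinct cells, their images are distributed as $k$ independent uniform points conditioned to lie in distinct cells. This is within total variation distance $k^2/M$ of $\mu^{\otimes k}$. The distinct points of $S\cup\bar S$ lie in distinct cells with probability tending to one. Hence the distribution of $(S,Z,\bar S,\pi,X,\bar X,W)$ converges in total variation. In the limit, distinct points receive i.i.d. uniform images, independently of $(S,Z,\bar S,\pi)$.

In this limit, $(W,X)$ is independent of $(S,Z,\bar S,\pi)$. Given $(S,Z,\bar S)$, the set $B$ is a uniform subset of size $D$, and the coordinates of $\bar X$ in $B$ are fresh. Therefore
$$\mathbb E[u(W,\bar X)\,|\,S,Z,W,X]=\alpha.$$
Since $\xi$ is a fixed bounded function, $\mathbb E[\Lambda(\phi_M)]$ converges to the right side of (D.1), which we call $\Lambda_\infty$.

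Finally, $\mathbb E[\Lambda(\phi_M)^2]=\mathbb E[\xi\xi']$, where $\xi'$ comes from a second copy of the experiment that shares only $\phi_M$ with the first. The two point sets are independent and each point is marginally uniform, so the sets are almost surely disjoint. The same total variation argument shows that the copies are independent in the limit. Thus $\mathbb E[\Lambda(\phi_M)^2]\to\Lambda_\infty^2$, and $\Lambda(\phi_M)\to\Lambda_\infty$ in probability. $\square$

### D.2 Choice of the Test

From now on $X\sim\mu^{\otimes n}$, $W\sim A(\cdot|X)$, and $\imath=\imath(W,X,X')$ with an independent sample $X'$. All of these are independent of $(p_d)$.

Let $\mathcal H$ be the set of Borel functions $h(w,x)$ which, for every $w$, are symmetric and global in $x$. This set is convex and contains the constant $1$. Its members are bounded by $49^n$.

We use the log-optimal member of $\mathcal H$, an idea familiar from portfolio theory and e-values [2, 12]. Take a sequence in $\mathcal H$ which maximizes $\mathbb E\log h(W,X)$. By weak compactness in $L^2$ and Mazur's lemma, some convex combinations of its tails converge almost surely. By concavity they still form a maximizing sequence. Their pointwise lower limit $h$ belongs to $\mathcal H$ by Fatou's lemma, and it is a maximizer by the reverse Fatou lemma. In particular $\mathbb E\log h\ge0$, so $h>0$ almost surely.

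For $g\in\mathcal H$ and $0<\lambda\le1/2$, optimality gives
$$\mathbb E\big[\lambda^{-1}\log(1+\lambda(g/h-1))\big]\le0.$$
The integrand is bounded below and increases to $g/h-1$ as $\lambda\downarrow0$. Hence
$$\mathbb E[g/h]\le1\qquad\text{for all }g\in\mathcal H.\tag{D.2}$$

The super sample supplies a member of $\mathcal H$. Let $H(w,x)=\int e^{\imath(w,x,x')}dx'$. Exchanges outside $J$ preserve integration over $(x_{J^c},x')$, so (1) gives
$$\int H(w,x)\,dx_{J^c}=\iint2^{-|J^c|}\sum_{B\subseteq J^c}e^{\imath(w,(x,x')^B)}\,dx_{J^c}\,dx'\le2^{|J|}.$$
Thus the average of $H$ over reorderings of $x$ lies in $\mathcal H$. By order invariance, this averaging does not change $\mathbb E[H/h]$. So (D.2) yields
$$\mathbb E[e^{\imath}/h]=\mathbb E[H/h]\le1.\tag{D.3}$$

Put $a_d=d/(4n)$ and $g_d=(T_d\sqrt h\,)^{2/(1-a_d)}$. Lemma 5 shows that $g_d\in\mathcal H$. We can write
$$\Big(\frac{T_d\sqrt h}{\sqrt h}\Big)^2=e^{-a_d\imath}\,Y_d,\qquad Y_d=\Big(\frac{g_d}h\Big)^{1-a_d}\Big(\frac{e^{\imath}}h\Big)^{a_d}.$$
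By Hölder's inequality, (D.2) and (D.3), we have $\mathbb E[Y_d]\le1$. The Cauchy–Schwarz inequality gives
$$\Big(\frac{\sum_dp_dT_d\sqrt h}{\sqrt h}\Big)^2\le\Big(\sum_dp_de^{-a_d\imath}\Big)\Big(\sum_dp_dY_d\Big).$$
By independence and Jensen's inequality, $\mathbb E\log\sum_dp_dY_d\le0$.

Apply Lemma D.1 to $u=\sqrt h+\eta$, and let $\eta\downarrow0$ using monotone convergence. This gives
$$I^*\ge\tfrac12\,\mathbb E[\chi(\imath)],\qquad\text{where }\chi(y)=-\log\sum_dp_de^{-a_dy}.\tag{D.4}$$

### D.3 Negative Values of the Information Density

Fix $(p_d)$, and put $\bar a=\sum_dp_da_d$ and $\kappa=\chi(4n)/(4n)$. The function $\chi$ is concave and nondecreasing, with $\chi(0)=0$ and $\chi'(0)=\bar a$. Hence $0\le\kappa\le\bar a$, and $\chi(y)\ge\kappa y$ on $[0,4n]$.

Let $z=e^{-y/4}$. The map $a\mapsto1-e^{-ay}$ is concave and $a_d\in[0,1/4]$. So for every real $y$,
$$\chi(y)\ge\sum_dp_d(1-e^{-a_dy})\ge4\bar a(1-z).\tag{D.5}$$
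Define
$$\Delta(y)=\chi(y)-\bar a(1-e^{-y}),\qquad\omega(y)=y-1+e^{-y}\ge0.$$

For $1\le y\le4n$ we have $1+z+z^2+z^3\le3$. Then (D.5) gives $\bar a(1-z^4)\le\frac34\chi(y)$, so
$$\Delta(y)\ge\chi(y)/4\ge\kappa\,\omega(y)/4.\tag{D.6}$$

For $y\le1$, (D.5) gives $\Delta(y)\ge\bar af(y)$, where $f(y)=3-4z+z^4$. Both $f$ and $\omega$ vanish at $0$, and
$$f'(y)=\frac{z+z^2+z^3}{1+z+z^2+z^3}\;\omega'(y).$$
The fraction is at least $1/2$ for $y\le1$, and $\omega'(y)$ has the sign of $y$. Integrating from $0$ gives $f\ge\omega/2$. So $\Delta(y)\ge\kappa\,\omega(y)/4\ge0$ in this range too.

By (2), we have $\imath\le4n$ and $1-\mathbb E[e^{-\imath}]\ge0$. Therefore
$$\mathbb E[\chi(\imath)]=\mathbb E[\Delta(\imath)]+\bar a\big(1-\mathbb E[e^{-\imath}]\big)\ge\frac\kappa4\Big(\mathbb E[\omega(\imath)]+1-\mathbb E[e^{-\imath}]\Big)=\frac\kappa4\,\mathrm{CMI}.$$
The same identity, together with $\Delta\ge0$ and (D.6), gives
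$$\mathbb E[\chi(\imath)]\ge\tfrac14\,\mathbb E[\chi(\imath)\,\mathbb 1\{\imath\ge1\}].$$
Averaging over $(p_d)$ turns $\kappa$ into $\Psi(1)/(4n)$ and $\chi(y)$ into $\Psi(y/(4n))$. Substituting into (D.4) proves both inequalities of (3). $\square$

## E Proof of Lemma 5

Let $\mathsf E_j$ integrate out coordinate $j$. Put $\mathsf L_j=\mathrm{Id}-\mathsf E_j$ and $\Gamma_j=\mathsf E_j+2\mathsf L_j$. A set in the subscript denotes the product over that set.

A bounded function has the orthogonal (Efron–Stein) decomposition $v=\sum_Bv^{=B}$, where $v^{=B}=\mathsf L_B\mathsf E_{B^c}v$. For a complex sequence $c=(c_k)$, write
$$v_c=\sum_Bc_{|B|}\,v^{=B}.$$
In the first two steps, $v\ge0$ is a function of any number of coordinates such that $v^2$ is global.

**Step 1: if $|c_k|\le4^{-k}$ for all $k$, then $\|v_c\|_4\le1$.**

Consider a Hilbert-space-valued function $a+g$ of one coordinate, where $a$ is constant and $g$ has mean zero. Expanding, and using $(2s+t)^2\le6s^2+3t^2$, gives
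$$\mathbb E\|a+g\|^4\le\|a\|^4+8\|a\|^2\,\mathbb E\|g\|^2+3\,\mathbb E\|g\|^4\le\big(\mathbb E\|a+2g\|^2\big)^2+3\,\mathbb E\|g\|^4 .$$
The first term on the right is again the fourth power of a Hilbert norm. We can therefore apply the inequality to each coordinate in turn, which yields
$$\|v_c\|_4^4\le\sum_J3^{|J|}\int\big\|\Gamma_{J^c}\mathsf L_Jv_c(x_J,\cdot)\big\|_2^4\,dx_J.\tag{E.1}$$

For fixed $x_J$, the orthogonal components of $\mathsf L_Jv(x_J,\cdot)$ are the functions $v^{=J\cup B}(x_J,\cdot)$ with $B\subseteq J^c$. Hence
$$\big\|\Gamma_{J^c}\mathsf L_Jv_c(x_J,\cdot)\big\|_2^2\le Q_J(x_J):=16^{-|J|}\sum_{B\subseteq J^c}4^{-|B|}\big\|v^{=J\cup B}(x_J,\cdot)\big\|_2^2 .$$
Since $v^2$ is global,
$$\|\mathsf L_Jv(x_J,\cdot)\|_2\le\sum_{K\subseteq J}\|\mathsf E_Kv(x_J,\cdot)\|_2\le\sum_{K\subseteq J}7^{|J\setminus K|}=8^{|J|}.$$
It follows that $Q_J\le16^{-|J|}\,64^{|J|}=4^{|J|}$. Then (E.1) gives
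$$\|v_c\|_4^4\le\sum_J12^{|J|}\int Q_J\,dx_J=\sum_{J\cap B=\emptyset}\Big(\frac34\Big)^{|J|}\Big(\frac14\Big)^{|B|}\big\|v^{=J\cup B}\big\|_2^2=\|v\|_2^2\le1.$$

**Step 2: if $0\le t\le1$ and $|c_k|\le e^{-kt}$ for all $k$, then $\|v_c\|_q\le1$ for $1/q=1/2-t/8$.**

On the strip $0\le\operatorname{Re}\zeta\le1$, consider the bounded analytic family
$$F_\zeta=\sum_Bc_{|B|}\,e^{|B|(t-2\zeta)}\,v^{=B}.$$
When $\operatorname{Re}\zeta=0$, orthogonality gives $\|F_\zeta\|_2\le1$. When $\operatorname{Re}\zeta=1$, Step 1 gives $\|F_\zeta\|_4\le1$, because $e^{-2}<1/4$.

By complex interpolation of $L^p$ spaces [3, Theorem 5.1.1], these two bounds imply $\|F_\theta\|_q\le1$ for $\theta\in[0,1]$ and $1/q=(1-\theta)/2+\theta/4$. Take $\theta=t/2$, for which $F_\theta=v_c$.

**Step 3: restrictions.**

Let $v=\sqrt h$, $t=d/n$, and $1/q=1/2-t/8$, so that $q=2/(1-d/(4n))$. Fix $J$ and $x_J$. We must show that $\|T_dv(x_J,\cdot)\|_q\le49^{|J|/q}$.

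Let $B$ be a uniform subset of $[n]$ of size $d$, and condition on $K=B\cap J$. Define a function of the coordinates in $J^c$ by
$$u=7^{-|J\setminus K|}\,\mathsf E_Kv(x_J,\cdot).$$
By Jensen's inequality, $u^2$ is global.

Given $K$, the set $B\setminus J$ is a uniform subset of $J^c$ of size $d-|K|$. Averaging $\mathsf E_{B\setminus J}u$ over this set multiplies each component of degree $k$ by the probability that $B\setminus J$ misses $k$ given coordinates. That probability is at most
$$e^{-k(d-|K|)/n}\le e^{|K|}e^{-kt}.$$
By Step 2, the average has $L^q$ norm at most $e^{|K|}$. The triangle inequality now gives
$$\|T_dv(x_J,\cdot)\|_q\le7^{|J|}\,\mathbb E\big[(e/7)^{|B\cap J|}\big].$$

The count $|B\cap J|$ is a sum of $|J|$ draws without replacement from a population with a fraction $t$ of ones. Drawing with replacement can only increase the mean of a convex function of the sum [9, Theorem 4]. Thus
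$$\mathbb E\big[(e/7)^{|B\cap J|}\big]\le\big(1-t(1-e/7)\big)^{|J|}\le e^{-t|J|/2}.$$
Since $\log49<4$, we conclude that
$$\|T_dv(x_J,\cdot)\|_q\le7^{|J|}e^{-t|J|/2}\le49^{|J|(1/2-t/8)}.\qquad\square$$

## F Proofs of Corollaries 6 and 7

*Corollary 6.* The first display follows from Lemma 1(a) and the first inequality of (3), with $I^*=I(S;W|Z)$. The lower bound on the constant is (B.1) at $\theta=1$.

In every row of Table 1, $D$ is independent of $(S,Z)$ and is constant, binomial or hypergeometric. Jensen's inequality and [9, Theorem 4] give
$$(1-1/e)\,\mathbb E[D]\le\Psi(1)\le\mathbb E[D].$$
For the last row $\mathbb E[D]=nk/(n+k)$, and $32/(1-1/e)<51$. $\square$

*Corollary 7.* Write the distribution supplied by [1] as the image of $\mu$ under a Borel map $g_0$. Running the algorithm on $(g_0(S_j))_j$ gives a learner with the same CMI, which is at least $c/\epsilon^2$. By Theorem 2(a), some relabeling $\phi$ satisfies
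$$I_\phi/m\ge\frac{c}{200\,n\epsilon^2}.$$
Take $g=g_0\circ\phi$. $\square$
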